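\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\renewcommand{\labelenumi}{(\alph{enumi})}

\newcommand{\sign}{\operatorname{sgn}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\boldsymbol{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{When Does Estimating the Error Variance Shorten Confidence Intervals Based on Thresholding Estimators?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Gaussian regression model with $m$ residual degrees of freedom, we consider all estimators of a coefficient that vanish when its least-squares estimate lies within $\lambda$ standard errors of zero. We compare the shortest uniformly valid fixed-width interval centered at such an estimator for known error variance with its studentized counterpart. For known variance, soft-thresholding is exactly optimal. For estimated variance it never is, and the best studentized interval is \emph{shorter} than the best known-variance interval once $m\lambda^2$ exceeds a constant. As $m\to\infty$, the sharp constant is $(1+z^2)/2$, where $z$ is the two-sided normal critical value. For $\lambda$ bounded away from zero and $\lambda^2/m\to0$, the relative saving equals $\sqrt{\log(m/\lambda^2)/(2m)}+o(m^{-1/2})$ and is attained by a periodic version of hard-thresholding. We also find the saving when $\lambda^2/m$ does not vanish. For thresholds at least as large as that of BIC, the known-variance ranking of soft-, adaptive soft-, and hard-thresholding is eventually reversed, whatever the number of regressors.
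\end{abstract}

\section{Introduction}

We ask what it costs not to know the error variance when a confidence interval has to be centered at a thresholding estimator. For the least-squares estimator the answer is familiar: the normal quantile is replaced by the larger Student quantile. We show that for thresholding estimators the cost is negative unless the threshold is very small.

Intervals of this kind are known to be long. \cite{poe09} proves that a valid confidence set containing a consistently selecting estimator cannot shrink at the usual rate. \cite{poesch10} compute infimal coverage probabilities in orthogonal designs for hard-thresholding, the Lasso \citep{tib96}, and the adaptive Lasso \citep{zou06}. For known variance they find that the Lasso gives the shortest interval and hard-thresholding the longest. They also note that estimating the variance does not lower the critical value needed for the Lasso. \cite{farkab10} consider intervals whose width depends on the $t$-statistic and which only have to contain the estimator. These can perform well under conservative tuning, but not under consistent tuning. More recently, \cite{armklisun25} and \cite{linbicdin26} center intervals at soft-thresholding estimators in order to combine a biased with an unbiased estimator, treating variances as known.

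Our starting point is \cite{sch16}, who builds on \cite{poesch11} and allows the number $k$ of regressors to grow with the sample size $n$, so that $m=n-k$ may be small. Write $\lambda$ for the threshold in units of standard errors. She shows that the infimal coverage probabilities for known and estimated variance merge when $m\to\infty$ and $\lambda^2/m\to0$. Her numerical study contains a curious value. For $n=40$, $k=35$, and $\lambda=\sqrt{10}$, she reports that the half-length $0.67\hat\sigma$ gives about $95\%$ minimal coverage around the hard-thresholding estimator. Her known-variance formulas call for a half-length of $0.76\sigma$ in the same setting, for each of her three estimators. \emph{This paper explains the discrepancy. We optimize over all estimators with a given threshold and determine when, and by how much, the interval with estimated variance is the shorter one.} We are not aware of earlier work on this question.

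The findings are as follows. Let $A_\infty(\lambda)$ and $A_m(\lambda)$ be the smallest valid half-lengths, in units of the true and the estimated standard error, respectively. We identify $A_\infty(\lambda)$ exactly and prove that $A_m(\lambda)<A_\infty(\lambda)$ whenever $m\lambda^2$ exceeds a constant that depends only on the confidence level. For large $m$ the sign changes at $m\lambda^2=(1+z^2)/2$, which is $2.42$ at the $95\%$ level. If $\lambda$ is bounded away from zero and $\lambda^2/m\to0$, then
$$
\frac{A_m(\lambda)}{A_\infty(\lambda)}=1-\sqrt{\frac{\log(m/\lambda^2)}{2m}}+o(m^{-1/2}).
$$
The saving does not involve the confidence level, and it is of larger order than the usual cost of studentizing, which is $O(1/m)$. To attain it we use an estimator that repeats hard-thresholding at every multiple of the length of the interval.

When $\lambda^2/m$ does not vanish, ordinary hard-thresholding is asymptotically optimal, and we again compute the saving. Hard-thresholding remains optimal for every diverging threshold with $\lambda^2\geq\log m$, and the ranking of the three classical estimators is then the opposite of the one for known variance. As by-products, we show that the condition $\lambda^2/m\to0$ in \cite{sch16} is necessary, and we correct one of her statements for bounded $m$.

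Two ideas are borrowed. Priors with the period of the interval length, and rules that alternate between flat and unit-slope pieces, go back to the work of \cite{zeymin84} on fixed-width intervals for a bounded normal mean. Bounding the coverage by means of the event that the estimator vanishes is the device of \cite{poe09}.

Section~\ref{model} fixes the setting. Sections~\ref{fs} and~\ref{ls} collect auxiliary results on coverage probabilities, Section~\ref{main} contains the main results, and Section~\ref{summ} summarizes. Appendix~\ref{overview} lists the results by regime, and all proofs are in Appendix~\ref{proofs}.

\section{The Model and the Estimators}
\label{model}

We observe $y\sim N(X\theta,\sigma^2I_n)$, where $X$ is a fixed $n\times k$ matrix of full column rank and $m=n-k\geq1$. Let $\hat\theta_{LS}$ and $\hat\sigma^2$ be the least-squares estimator and the unbiased residual variance. Fix a component $i$ and put $\xi^2=((X'X)^{-1})_{ii}$, so that $\hat\theta_{LS,i}$ has standard error $\sigma\xi$. The threshold $\lambda>0$ is the quantity $n^{1/2}\eta_{i,n}$ of \cite{sch16}, whose results we quote with the numbering of the arXiv version. Throughout, $0<\alpha<1/2$ is fixed, $z_1=\Phi^{-1}(1-\alpha)$, and $z_2=\Phi^{-1}(1-\alpha/2)$. Here $\Phi$ and $\phi$ are the standard normal cdf and density, and $T_m$ will be the cdf of the $t$-distribution with $m$ degrees of freedom.

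\begin{definition}
\label{class}
A feasible thresholding estimator is a measurable function $\tilde\theta_i$ of $y$ that equals zero whenever $|\hat\theta_{LS,i}|\leq\lambda\hat\sigma\xi$. Its interval with half-length $a$ is
$$
[\tilde\theta_i-a\hat\sigma\xi,\;\tilde\theta_i+a\hat\sigma\xi].
$$
The interval is valid if it covers $\theta_i$ with probability at least $1-\alpha$ for all $\theta$ and $\sigma$. We write $A_m(\lambda)$ for the infimum of all $a$ for which some feasible thresholding estimator has a valid interval. Replacing $\hat\sigma$ by the known $\sigma$ in both places defines infeasible thresholding estimators, their intervals, and $A_\infty(\lambda)$.
\end{definition}

This class of estimators also appears in Theorem~1 of \cite{farkab10}. All our bounds depend on the model only through $m$ and $\lambda$, so we suppress $X$ in the notation. Limits are taken along arbitrary sequences of models and thresholds.

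Put
$$
\nu=\frac{\theta_i}{\sigma\xi},\qquad Z=\frac{\hat\theta_{LS,i}-\theta_i}{\sigma\xi},\qquad S=\frac{\hat\sigma}{\sigma},\qquad U=\frac{\nu}{S},\qquad W=\frac{Z}{S}.
$$
Then $Z$ is standard normal and independent of $S\sim\sqrt{\chi^2_m/m}$, and $U+W$ is the $t$-statistic. An odd function $\psi$ that vanishes on $[-\lambda,\lambda]$ gives the feasible estimator $\hat\sigma\xi\,\psi(U+W)$. Its interval has coverage probability
$$
p(\nu)=\Pr\big(|\psi(U+W)-U|\leq a\big),
$$
which is even in $\nu$. Hard-, adaptive soft-, and soft-thresholding correspond to
$$
\psi_H(t)=t\,\ind(|t|>\lambda),\qquad \psi_{AS}(t)=t(1-\lambda^2/t^2)_+,\qquad \psi_S(t)=\sign(t)(|t|-\lambda)_+ .
$$
The infima of the valid half-lengths for these three \emph{feasible} estimators are denoted by $a_H$, $a_{AS}$, and $a_S$. We need one more estimator.

\begin{definition}
Let $\lambda=h_0\leq h_1\leq h_2\leq\dots<a$. Periodic hard-thresholding with half-length $a$ and thresholds $(h_j)$ is given by the odd function that, for $t\geq0$, equals
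$$
\psi_P(t)=\begin{cases}2ja&\text{if }2ja\leq t\leq 2ja+h_j\text{ for some integer }j\geq0,\\ t&\text{otherwise.}\end{cases}
$$
\end{definition}

Finally, let
$$
G(a,h)=\Phi(a-h)-\Phi(-a-h)=\Phi(a+h)-\Phi(h-a),
$$
and let $b=b(\lambda)$ solve $G(b,\lambda)=1-\alpha$. Note that $z_1<b-\lambda\leq z_2$. By Theorem~12 of \cite{sch16}, the infimal coverage probabilities for infeasible hard-, adaptive soft-, and soft-thresholding are
\begin{equation}
\label{known}
\big(\Phi(a-\lambda)-\Phi(-a)\big)_+,\qquad \Phi(a-\lambda)-\Phi\big(-\sqrt{a^2+\lambda^2}\big),\qquad G(a,\lambda),
\end{equation}
respectively. By her Proposition~16, the infimal coverage probability for feasible soft-thresholding is
\begin{equation}
\label{soft}
E\,G(aS,\lambda S)=T_m(a-\lambda)-T_m(-a-\lambda).
\end{equation}

\section{Auxiliary Results: Finite-Sample Coverage}
\label{fs}

We first bound what any thresholding estimator can achieve. Neither monotonicity nor equivariance is assumed.

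\begin{proposition}[Upper bounds]
\label{upper}
Let $a>0$.
\begin{enumerate}
\item For every infeasible thresholding estimator, the infimal coverage probability is at most $G(a,\lambda)$.
\item For every feasible thresholding estimator and every $w>0$, the infimal coverage probability is at most
$$
G\big(ae^{w/\sqrt{2m}},\lambda\big)+e^{-w^2/2}+(\lambda+\lambda^2)/m.
$$
\item It is also at most $2T_m(a)-1$.
\item It exceeds that of feasible hard-thresholding by at most $2T_m(-a)$.
\end{enumerate}
\end{proposition}

Part (c) is the classical minimax property of the $t$-interval. Next we bound the coverage of periodic hard-thresholding from below. Every $u\geq0$ has a unique representation
\begin{equation}
\label{residue}
u=(2j+1)a+v,\qquad j=j(u)\in\{-1,0,1,\dots\},\qquad v=v(u)\in(0,2a].
\end{equation}
Set $h_{-1}=0$.

\begin{proposition}[Periodic hard-thresholding]
\label{periodic}
Let $\nu\geq0$, let $\pi(s)$ be the conditional coverage probability for $\psi_P$ given $S=s$, and put $j=j(\nu/s)$ and $v=v(\nu/s)$. Then
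$$
\pi(s)\geq\Phi\big(s[a+(h_{j+1}-v)_+]\big)-\Phi\big(s[-a+(h_j-v)_+]\big)\geq G\big(as,(h_j-v)_+s\big).
$$
\end{proposition}

The proposition shows where the saving comes from. Take $h_j=\lambda$ for all $j\geq0$ and $s=1$, which is the case of known variance. The infimal coverage is then $G(a,\lambda)$, as for soft-thresholding. Soft-thresholding has this coverage for all $\nu>a$. Periodic hard-thresholding comes close to it only immediately to the right of $a,3a,5a,\dots$, and has markedly higher coverage immediately to the left. With estimated variance, the coverage is averaged over $U=\nu/S$, and no value of $\nu$ can keep $U$ in the unfavorable places.

\section{Auxiliary Results: Large-Sample Coverage}
\label{ls}

The standard deviation of the random threshold $\lambda S$ is roughly
$$
f=\lambda/\sqrt{2m}.
$$
\cite{poesch11} already found that this ratio governs the limiting distribution of the hard-thresholding estimator. In this section it does not tend to zero. For $x\in\R$ and $0<f<\infty$, define
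$$
Q_f(x)=\sup_{w\in\R}\int_0^\infty\Phi\big(f(x-r)-z_1\big)\phi(r-w)\,dr,\qquad Q_\infty(x)=\big(2\Phi(x/2)-1\big)_+ .
$$
For $0<d<1$, define
$$
R_m(d)=\Pr\left(\frac{d^2\log d^{-2}}{1-d^2}<\frac{\chi^2_m}{m}<\frac{\log d^{-2}}{1-d^2}\right).
$$

\begin{proposition}[Hard- and adaptive soft-thresholding]
\label{limits}
Let $\lambda\to\infty$.
\begin{enumerate}
\item Suppose that $m\to\infty$, $f\to f_0\in(0,\infty]$, and $a=be^{-x/\sqrt{2m}}$ for a fixed $x\in\R$. Then $\inf_\nu p(\nu)$ converges to $1-Q_{f_0}(x)$ for $\psi_H$ and to $1-Q_{f_0/2}(2x)$ for $\psi_{AS}$. The equation $Q_{f_0}(x)=\alpha$ has a unique root $\gamma(f_0)$, and $0<\gamma(f_0/2)/2<\gamma(f_0)$.
\item Suppose that $m$ is fixed and $a=d\lambda$ for a fixed $0<d<1$. Then $\inf_\nu p(\nu)$ converges to $1-R_m(d)$ for $\psi_H$ and to $1-R_m(d^2)$ for $\psi_{AS}$. The equation $R_m(d)=\alpha$ has a unique root $d_m\in(0,1)$.
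\end{enumerate}
\end{proposition}

\begin{remark}
(i) Take $x=0$ in (a). The known-variance probabilities (\ref{known}) tend to $1-\alpha$, while the limits in (a) are strictly larger. Hence the condition $\lambda^2/m\to0$ in Theorems~15 and~19 of \cite{sch16} is necessary as well as sufficient.

(ii) Proposition~20 of that paper states that the limits in (b) are zero. For bounded $m$ this is correct for soft-thresholding but not for the other two estimators, whose limiting distributions cannot then be concentrated at $\pm1$, as the proof given there requires. For example, the limit for hard-thresholding with $m=1$ and $d=1/2$ is about $0.68$. The statement for $d>1$ is unaffected.
\end{remark}

\section{Main Results: Shortest Confidence Intervals}
\label{main}

\subsection{Finite Samples}

Among the three classical estimators, soft-thresholding is known to be best for known variance. It is in fact best in the whole class, but it loses this property as soon as the variance is estimated.

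\begin{theorem}
\label{finite}
For every $\lambda>0$ we have $A_\infty(\lambda)=b(\lambda)$, and this value is attained by infeasible soft-thresholding. For every $m\geq1$ we have $A_\infty(\lambda)<a_S$ and $A_m(\lambda)<a_S$.
\end{theorem}

We measure the saving of a half-length $a$ over the known-variance optimum by
$$
\Gamma(a)=\sqrt{2m}\,\log\big(A_\infty(\lambda)/a\big).
$$
Since $ES<1$, a positive saving implies that the studentized interval also has the smaller expected length.

\subsection{Many Degrees of Freedom}

The next theorem concerns the regime in which known and estimated variance are equivalent to first order. It covers conservative tuning with a non-vanishing threshold as well as consistent tuning.

\begin{theorem}
\label{many}
Suppose that $\liminf\lambda>0$ and $\lambda^2/m\to0$, and put $L=\sqrt{\log(m/\lambda^2)}$. Then
$$
\Gamma\big(A_m(\lambda)\big)=L+o(1).
$$
Moreover, for every $\eps>0$, the interval based on periodic hard-thresholding with
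\begin{equation}
\label{tuning}
a=b\,e^{-(L-\eps)/\sqrt{2m}},\qquad h_j=\lambda+2(b-a)\min\big(j,\lceil L^2\rceil\big)
\end{equation}
is eventually valid.
\end{theorem}

The first assertion is the expansion displayed in the introduction. Because $L\to\infty$ while $\sqrt{2m}\log S$ is bounded in probability, the interval given by (\ref{tuning}) is, with probability tending to one, shorter than \emph{every} valid known-variance interval of Definition~\ref{class}. This does not make knowledge of $\sigma$ harmful, since one can always ignore it. It means that even with $\sigma$ known, the studentized form of the interval does better than the fixed-width form.

\subsection{Few Degrees of Freedom}

If $\lambda^2/m$ does not vanish, the periodic construction is not needed.

\begin{theorem}
\label{few}
Let $\lambda\to\infty$.
\begin{enumerate}
\item If $m\to\infty$ and $f\to f_0\in(0,\infty]$, then
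$$
\Gamma\big(A_m(\lambda)\big)\to\gamma(f_0),\qquad \Gamma(a_H)\to\gamma(f_0),\qquad \Gamma(a_{AS})\to\gamma(f_0/2)/2 .
$$
\item If $m$ is fixed, then
$$
A_m(\lambda)/A_\infty(\lambda)\to d_m,\qquad a_H/A_\infty(\lambda)\to d_m,\qquad a_{AS}/A_\infty(\lambda)\to\sqrt{d_m}.
$$
\end{enumerate}
\end{theorem}

Note that $\gamma(\infty)=2\Phi^{-1}((1+\alpha)/2)$. In case (b), and in case (a) with $f_0=\infty$, the difference $A_\infty(\lambda)-A_m(\lambda)$ tends to infinity.

\subsection{The Boundary}

For fixed $m$ and very small $\lambda$, Proposition~\ref{upper}(c) shows that estimating the variance has its usual positive cost. The following theorem locates the transition and answers the question in the title.

\begin{theorem}
\label{boundary}
\begin{enumerate}
\item There is a constant $K$, depending only on $\alpha$, such that $A_m(\lambda)<A_\infty(\lambda)$ for all $m\geq1$ and $\lambda>0$ with $m\lambda^2\geq K$.
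\item If $m\to\infty$ and $m\lambda^2\to\kappa\in[0,\infty)$, then $A_m(\lambda)=T_m^{-1}(1-\alpha/2)+o(1/m)$ and
$$
m\big(A_m(\lambda)-A_\infty(\lambda)\big)\longrightarrow\frac{z_2}{2}\left(\frac{1+z_2^2}{2}-\kappa\right).
$$
\end{enumerate}
\end{theorem}

Passing to subsequences gives the following dichotomy as $m\to\infty$. If $\liminf m\lambda^2>(1+z_2^2)/2$, then eventually $A_m(\lambda)<A_\infty(\lambda)$. If $\limsup m\lambda^2<(1+z_2^2)/2$, then eventually $A_m(\lambda)>A_\infty(\lambda)$.

\subsection{Comparison of Lengths}

For known variance, (\ref{known}) shows that soft-thresholding gives the shortest of the three classical intervals and hard-thresholding the longest, for every $\lambda$. Estimating the variance reverses this order.

\begin{theorem}
\label{ranking}
Suppose that $\lambda\to\infty$ and $\lambda^2\geq\log m$. Then eventually
$$
a_H<a_{AS}<A_\infty(\lambda)<a_S,
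$$
and $\Gamma(a_H)-\Gamma(A_m(\lambda))\to0$. If in addition $\lambda^2/m\to0$, then, with $L$ as in Theorem~\ref{many},
$$
\Gamma(a_H)=L+o(1),\qquad\Gamma(a_{AS})=L/2+o(1),\qquad\Gamma(a_S)=o(1).
$$
\end{theorem}

The assumptions hold for the BIC-type threshold $\lambda=\sqrt{\log n}$ and for every larger one, whatever the behavior of $k$. In particular, the reversal occurs with a fixed number of regressors.

\subsection{Numerical Considerations}

Let $\alpha=0.05$. The two settings studied numerically by \cite{sch16} have $m=5$ and illustrate both signs. In the first, $m\lambda^2=0.5$ and $A_\infty(\lambda)\approx2.05$, whereas $A_5(\lambda)\geq2.57$ by Proposition~\ref{upper}(c). In the second, $m\lambda^2=50$, $A_\infty(\lambda)\approx4.81$, and $a_S\approx5.18$, whereas the half-length she reports for hard-thresholding is $0.67\sqrt{40}\approx4.24$ in our units. The constants in Theorem~\ref{few}(b) are $d_1\approx0.90$ and $d_5\approx0.96$.

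\section{Summary}
\label{summ}

We compared fixed-width and studentized intervals centered at an arbitrary thresholding estimator. The best studentized interval is the shorter one once $m\lambda^2$ is large enough, and for large $m$ the critical value of $m\lambda^2$ is $(1+z_2^2)/2$. In every asymptotic regime with $\lambda$ bounded away from zero, we found the optimal saving and an estimator that attains it. Soft-thresholding, although exactly optimal for known variance, obtains none of it.

The constant $K$ in Theorem~\ref{boundary}(a) is not explicit. When $\lambda\to0$ and $m\lambda^2\to\infty$, we have determined the sign of the saving but not its size.

\appendix

\section{Overview of Assumptions and Results}
\label{overview}

\begin{center}
\begin{tabular}{|l|l|l|c|}
\hline
regime & optimal half-length & estimator & Theorem\\
\hline\hline
known variance & $A_\infty=b(\lambda)$ & soft & \ref{finite}\\
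$m\to\infty$, $m\lambda^2\to\kappa<\infty$ & $A_m=T_m^{-1}(1-\alpha/2)+o(1/m)$ & periodic & \ref{boundary}(b)\\
$\lambda\to0$, $m\lambda^2\to\infty$ & $A_m<A_\infty$ & periodic & \ref{boundary}(a)\\
$\liminf\lambda>0$, $f\to0$ & $\Gamma(A_m)=L+o(1)$ & periodic & \ref{many}\\
$m\to\infty$, $f\to f_0>0$ & $\Gamma(A_m)\to\gamma(f_0)$ & hard & \ref{few}(a)\\
$m$ fixed, $\lambda\to\infty$ & $A_m/A_\infty\to d_m$ & hard & \ref{few}(b)\\
\hline
\end{tabular}
\end{center}

\section{Proofs}
\label{proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend neither on $\nu$ nor on the position in the sequence under consideration. For odd rules $\psi$ we always take $\nu\geq0$.

\subsection{Preliminaries}

The function $G$ is $1$-Lipschitz in each argument, and
\begin{equation}
\label{dG}
\partial_aG(a,h)\geq\phi(a-h),\qquad -\partial_hG(a,h)=\phi(a-h)\big(1-e^{-2ah}\big),\qquad|\partial_h^2G|\leq1/2 .
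\end{equation}
In particular, $G$ decreases in $h\geq0$. Since $|x\phi(x)|\leq1/4$,
\begin{equation}
\label{scale}
|\Phi(sx)-\Phi(x)|\leq|\log s|/4 .
\end{equation}
We have $2(1-ES)=E(S-1)^2\leq E(S^2-1)^2=2/m$. So if $|F'|\leq1$ and $F'$ is $1$-Lipschitz, Taylor's formula gives
\begin{equation}
\label{taylor}
|EF(xS)-F(x)|\leq(x+x^2)/m\qquad\text{for }x\geq0 .
\end{equation}
We also use the classical expansions
\begin{equation}
\label{student}
\|T_m-\Phi\|_\infty=O(1/m),\qquad T_m^{-1}(1-\alpha/2)=z_2+\frac{z_2^3+z_2}{4m}+o(1/m).
\end{equation}

Put $N=\sqrt{2m}\log S$. Its density is
$$
\phi_m(w)=c_m\exp\big(-\tfrac m2(e^{2x}-1-2x)\big),\qquad x=w/\sqrt{2m},
$$
where $c_m\to(2\pi)^{-1/2}$ by Stirling's formula. Thus $\phi_m/\phi\to1$ uniformly on any range $|w|\leq o(m^{1/6})$. For $w>0$, Chernoff's bound for $\chi_m^2$ reads
\begin{equation}
\label{chernoff}
\Pr(N\geq w)\leq\phi_m(w)/c_m\leq e^{-w^2/2},\qquad\Pr(N\leq-w)\leq\phi_m(-w)/c_m .
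\end{equation}
Both tails are at most $e^{-c\min(w,w^2)}$. Hence $N$ converges to a standard normal variable with all moments as $m\to\infty$.

Under the assumptions of Theorem~\ref{many} we have $L\to\infty$, $L=O(\sqrt{\log m})$, $m^{-1/2}=O(f)$, and $f=2^{-1/2}e^{-L^2/2}$. Let $\Omega=\{|N|\leq2L\}$. The facts above give, for all fixed $\eps>0$ and $l\geq0$,
\begin{equation}
\label{tails}
fL^l\to0,\qquad\Pr(\Omega^c)+\Pr(N\geq L+\eps)=o(f),\qquad\frac{\Pr(L-\eps\leq N\leq L)}{fL^l}\to\infty .
\end{equation}
For the last relation, note that the probability is at least $c\,\phi(L-\eps/2)\geq cfe^{\eps L/2}$.

\begin{lemma}
\label{spread}
Let $a\geq a_0>0$, $m\geq2$, $0<\rho\leq1$, and $\nu\geq0$, and let $v(\cdot)$ be as in (\ref{residue}). Then, with $c$ depending only on $a_0$ and with $C$ absolute,
\begin{enumerate}
\item $E[\min(v(U),\rho)\,\ind(|N|\leq1)]\geq c\min\big(\rho,\max(\nu,a)/\sqrt m\big)$;
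\item $\Pr(v(U)\leq\rho)\leq\rho\big(1/(2a)+C\sqrt m/\nu\big)$ if $\nu>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\nu\leq a/2$, then $|N|\leq1$ implies $U\leq a$ and so $v(U)\geq a$, which suffices. Let $\nu>a/2$. The event $|N|\leq1$ says that $U$ lies in an interval of length $\ell=2\nu\sinh(1/\sqrt{2m})\geq\nu/\sqrt m$. On this interval the density of $U$ is at least $c/\ell$. The set $\{u:v(u)\leq r\}$ meets it in Lebesgue measure at most $r(1+\ell/(2a))$, which is at most $\ell/2$ for $r=\min(\ell,2a)/4$. The expectation is therefore at least $c\min(r,\rho)$.

(b) The density of $U$ is proportional to $u^{-m-1}\exp(-m\nu^2/(2u^2))$. It is unimodal with mode $\nu\sqrt{m/(m+1)}$, and its maximum is at most $C\sqrt m/\nu$. The sum of a unimodal density over a lattice of span $2a$ is at most $1/(2a)$ plus twice its maximum. This bounds the density of $v(U)$.
\end{proof}

\subsection{Proofs for Section~\ref{fs}}

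\begin{proof}[Proof of Proposition~\ref{upper}]
For (a)--(c) we take $\sigma=1$ and restrict $\theta$ to the line $\theta=\nu(X'X)^{-1}e_i/\xi$, where $e_i$ is the $i$-th unit vector. Then $\theta_i=\nu\xi$ and $X\theta=\nu x_*$, with the unit vector $x_*=X(X'X)^{-1}e_i/\xi$. We have $x_*'y=\hat\theta_{LS,i}/\xi=\nu+Z$. The vector $y-x_*x_*'y$ is independent of $x_*'y$, has a law free of $\nu$, and determines $S$. We condition on it. The estimator divided by $\xi$ is then a function $\delta$ of $x=\nu+Z$ that vanishes for $|x|\leq\lambda S$, and the interval covers if and only if $|\delta(x)-\nu|\leq aS$. In the infeasible case, $S$ is replaced by $1$.

Let $a'>0$, $\omega=e^{-2a'\lambda}$, and $\nu_j=(2j+1)a'$ for $j\geq0$. Give each of the points $\pm\nu_j$ the prior weight $(1-\omega)\omega^j/2$, and put
$$
M(x)=\max_{j\geq0}\,(1-\omega)\omega^j\phi(x-\nu_j),\qquad B(t)=\int_t^\infty M(x)\,dx .
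$$
An interval of half-length less than $a'$ contains at most one of the points $\pm\nu_j$, and none if it is centered at zero. Also $\phi(x\pm\nu_j)\leq\phi(|x|-\nu_j)$. So if $aS<a'$, the prior average of the conditional coverage probability is at most
$$
\int_{|x|>\lambda S}\tfrac12M(|x|)\,dx=B(\lambda S).
$$
The ratio of term $j+1$ to term $j$ in $M(x)$ is $\exp\big(2a'[x-\lambda-2(j+1)a']\big)$. Hence term $j$ is the largest on $[\lambda+2ja',\lambda+2(j+1)a']$, and
$$
B(\lambda)=\sum_{j\geq0}(1-\omega)\omega^j\big[\Phi(\lambda+a')-\Phi(\lambda-a')\big]=G(a',\lambda).
$$
Letting $a'\downarrow a$ proves (a).

For (b) take $a'=ae^{w/\sqrt{2m}}$, so that $aS<a'$ if and only if $N<w$. The average coverage is at most $EB(\lambda S)+\Pr(N\geq w)$. As $B'=-M$ is bounded by $1$ and $1$-Lipschitz, the claim follows from (\ref{taylor}) and (\ref{chernoff}).

For (c) use the uniform prior on $[-R,R]$. For each $x$, the integral of $\phi(x-\nu)$ over an interval of half-length $aS$ is at most $G(aS,0)$. Splitting at $|x|=R+\sqrt R$ bounds the average conditional coverage by $(1+R^{-1/2})G(aS,0)+2\Phi(-\sqrt R)$. Take expectations and let $R\to\infty$.

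For (d) let $\theta$ and $\sigma$ be arbitrary. On the event $\{|U|>a,\,|U+W|\leq\lambda\}$, the interval of every feasible thresholding estimator misses $\theta_i$. Outside this event, the interval for hard-thresholding can miss only if $|W|>a$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{periodic}]
Let $u=\nu/s$ and $t=u+W$. It suffices to show that
$$
-a+(h_j-v)_+<W\leq a+(h_{j+1}-v)_+
$$
implies $\psi_P(t)\in[u-a,u+a]$. If $j=-1$, then $v\geq a>h_0$, so both $0$ and $t$ belong to $[u-a,u+a]$, and $\psi_P(t)$ lies between them. If $j\geq0$, the display says that
$$
2ja+\max(v,h_j)<t\leq2(j+1)a+\max(v,h_{j+1}),
$$
and we have $[u-a,u+a]=[2ja+v,2(j+1)a+v]$. If $t$ lies in the flat piece that starts at $2(j+1)a$, then $\psi_P(t)=2(j+1)a$, which belongs to this interval. Otherwise $\psi_P(t)=t$, which again belongs to it. The second inequality of the proposition follows from $h_{j+1}\geq h_j$.
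\end{proof}

\subsection{Proofs for Section~\ref{ls}}

Let $\psi$ be $\psi_H$ or $\psi_{AS}$, and define, respectively,
$$
g(r)=\min(r,\lambda),\quad\beta=1,\qquad\text{or}\qquad g(r)=\lambda+r/2-\sqrt{\lambda^2+r^2/4},\quad\beta=1/2 .
$$
In both cases $g$ is non-decreasing on $[0,\infty)$ and $|g(r)-\beta r|\leq r^2/\lambda$. For $r>0$, the inequalities $\psi(t)<r$ and $t<\lambda+r-g(r)$ are equivalent except for at most one value of $t$. Moreover, $\psi(t)$ lies between $0$ and $t$. So on $\{|W|\leq a\}$ the interval misses if and only if $U>a$ and $\psi(U+W)<U-a$. Consequently
\begin{equation}
\label{miss}
|1-p(\nu)-q(\nu)|\leq2T_m(-a),\qquad\text{where}\quad q(\nu)=\Pr\big(U>a,\;W<\lambda-a-g(U-a)\big).
\end{equation}
Clearly $q(0)=0$. For $\nu>0$ we write $\nu=ae^{w/\sqrt{2m}}$ and $Y=w-N$, so that $U=ae^{Y/\sqrt{2m}}$.

\begin{proof}[Proof of Proposition~\ref{limits}]
In both parts $a\to\infty$, so by (\ref{miss}) it suffices to find the limit of $\sup_\nu q(\nu)$.

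(a) Since $b-\lambda\to z_1$, we have $(\lambda-a)/f\to x-z_1/f_0$, with $1/\infty=0$. Consider a sequence of values $w$ with a finite limit $w_0$. On $\{Y>0\}$ we have $g(U-a)/f=\beta Y+o_P(1)$. Also $(W,Y)$ converges in distribution to $(Z,Y_0)$, where $Y_0$ is normal with mean $w_0$ and variance $1$ and is independent of $Z$. Hence
$$
q(\nu)\to\Pr\big(Y_0>0,\;(Z+z_1)/f_0<x-\beta Y_0\big).
$$
If $w\to-\infty$, then $q(\nu)\leq\Pr(Y>0)\to0$. If $w\to\infty$, then $g(U-a)/f\to\infty$ in probability because $g$ is monotone, and again $q(\nu)\to0$. By a subsequence argument, $\sup_\nu q(\nu)$ converges to the supremum of the displayed limit over $w_0$. This supremum is $Q_{\beta f_0}(x/\beta)$.

The claims about $\gamma$ are immediate for $f_0=\infty$. For finite $f_0$, the integral defining $Q_{f_0}(x)$ is positive and continuous in $w$ and vanishes as $|w|\to\infty$, so the supremum is attained. It follows that $Q_{f_0}$ is strictly increasing, that $Q_{f_0}(0)<\Phi(-z_1)=\alpha$, and that $Q_{f_0/2}(2x)>Q_{f_0}(x)$. Finally, $Q_{f_0}$ is Lipschitz, and the choice $w=x/2$ shows that it tends to $1$ as $x\to\infty$. These properties give the claims.

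(b) Let $g_1$ be the function $g$ for $\lambda=1$. Then
$$
q(\nu)=\Pr\big(U/\lambda>d,\;W/\lambda<1-d-g_1(U/\lambda-d)\big),
$$
and $W/\lambda\to0$. The function $g_1$ crosses the level $1-d$ strictly, at $1-d$ for $\psi_H$ and at $1/d-d$ for $\psi_{AS}$. So if $\nu/\lambda\to\zeta\in[0,\infty]$, then $q(\nu)$ tends to $\Pr(d<\zeta/S<1)$ or $\Pr(d<\zeta/S<1/d)$, respectively. Differentiation shows that $\Pr(\zeta<S<\zeta/d)$ is maximal at $\zeta^2=d^2\log d^{-2}/(1-d^2)$, where it equals $R_m(d)$. The two suprema over $\zeta$ are therefore $R_m(d)$ and $R_m(d^2)$. This description also shows that $R_m$ decreases strictly and continuously from $1$ to $0$.
\end{proof}

\subsection{Proofs for Section~\ref{main}}

We use repeatedly that, for a given estimator, the coverage probability is non-decreasing in the half-length.

\begin{proof}[Proof of Theorem~\ref{finite}]
The first claim follows from Proposition~\ref{upper}(a) and (\ref{known}). At $a=b$, expression (\ref{soft}) equals $T_m(b-\lambda)+T_m(b+\lambda)-1$. This is less than $1-\alpha$, because $b>\lambda$ and $T_m<\Phi$ on $(0,\infty)$. Hence $b<a_S$; compare Section~4.1 of \cite{poesch10}.

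Now let $a=a_S$. For $0\leq\eps\leq\lambda/2$, let $p_\eps$ be the coverage probability of the rule
$$
\psi_\eps(t)=\sign(t)(|t|-\lambda+\eps)\,\ind(|t|>\lambda).
$$
Up to a null set, the interval covers if and only if $U+W$ lies between $\tau_\eps(U-a)$ and $\tau_\eps(U+a)$, where $\tau_\eps(r)=\sign(r)\big(\lambda+(|r|-\eps)_+\big)$. Since $|\tau_\eps-\tau_0|\leq\eps$, the conditional coverage given $S$ differs from that for $\eps=0$ by at most $\eps S$. If $U>a+\lambda$, it equals $G(aS,(\lambda-\eps)S)$. Therefore
$$
p_\eps(\nu)-p_0(\nu)\geq E\big[G(aS,(\lambda-\eps)S)-G(aS,\lambda S)\big]-2\eps\,E\big[S\,\ind(U\leq a+\lambda)\big].
$$
The first expectation is at least $c\eps$ by (\ref{dG}), and the second tends to zero as $\nu\to\infty$. So there is a $\nu_0$, not depending on $\eps$, such that $p_\eps(\nu)\geq1-\alpha+c\eps/2$ for $\nu\geq\nu_0$. For $\nu\leq\nu_0$,
$$
p_\eps(\nu)\geq p_0(\nu)-\eps\geq1-\alpha-\eps+E\big[\{\Phi((\lambda-a)S)-\Phi(-(\lambda+a)S)\}\,\ind(aS\geq\nu_0)\big].
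$$
Thus $\inf_\nu p_\eps(\nu)>1-\alpha$ for small $\eps>0$. The function $\tau_\eps$ is $1$-Lipschitz on each open half-line. Hence replacing $a$ by $a'<a$ lowers $p_\eps(\nu)$ by at most $a-a'+\Pr(a'\leq U\leq a)$. This tends to zero uniformly in $\nu$ as $a'\uparrow a$, because $\log S$ has a bounded density. So some $a'<a_S$ is valid.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{many}]
Fix $\eps>0$, and note that $\lambda\leq b\leq C\lambda$.

\emph{Step 1: No estimator saves more than $L+2\eps$.} Apply Proposition~\ref{upper}(b) with $a=be^{-(L+2\eps)/\sqrt{2m}}$ and $w=L+\eps$. Its last two terms are $o(f)$. Its first term is $G(be^{-\eps/\sqrt{2m}},\lambda)$, which by (\ref{dG}) and $z_1<b-\lambda\leq z_2$ is at most $1-\alpha-cf$. So eventually no interval of this half-length is valid, and $\Gamma(A_m(\lambda))\leq L+2\eps$.

It remains to prove that the interval given by (\ref{tuning}) is eventually valid. Put $J=\lceil L^2\rceil$ and $\Delta=b-a=O(fL)$. Then $h_J-\lambda=2J\Delta=O(fL^3)\to0$. Since $b-\lambda>z_1$, eventually $h_J<a$, so the estimator is well defined.

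\emph{Step 2: A crude bound.} Let $\lambda_0\in(0,1]$ be a lower bound for $\lambda$. By (\ref{dG}), $-\partial_hG(b,h)\geq c$ for $\lambda-\lambda_0/2\leq h\leq\lambda$. As $G$ decreases in $h\geq0$, this gives
\begin{equation}
\label{slope}
G\big(b,(\lambda-v)_+\big)\geq1-\alpha+c\min(v,1)\qquad\text{for all }v\geq0 .
\end{equation}
Combining this with Proposition~\ref{periodic}, (\ref{scale}), and the Lipschitz property of $G$, we obtain
\begin{equation}
\label{crude}
\pi(S)\geq1-\alpha+c\min(v(U),1)-CfL^3-|\log S| .
\end{equation}
Now $E|\log S|=O(f)$. So eventually $p(\nu)\geq1-\alpha$ on any set of values of $\nu$ on which
\begin{equation}
\label{enough}
E\min(v(U),1)\big/(fL^3)\to\infty\quad\text{uniformly.}
\end{equation}

\emph{Step 3: Values of $\nu$ for which the crude bound suffices.} By Lemma~\ref{spread}(a), (\ref{enough}) holds for $\nu\geq\lambda L^4$. From now on let $\nu<\lambda L^4$, and put $\rho=fL^6$, which tends to zero. On $\Omega$ we eventually have $|U-\nu|\leq CfL^5\leq\rho$. Write $\nu=(2j+1)a+v_0$ as in (\ref{residue}).

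If $v_0>2\rho$, then $v(U)\geq\rho$ on $\{0\leq N\leq1\}$, and (\ref{enough}) holds. This covers $j=-1$.

Next suppose that $v_0\leq2\rho$ and $\nu\leq(2j+1)ae^{(L-\eps/2)/\sqrt{2m}}$. On $\{L-\eps/2\leq N\leq L\}$ we then have $(2j+1)a-\rho\leq U\leq(2j+1)a$, and so $v(U)\geq2a-\rho\geq c$. Hence (\ref{enough}) follows from (\ref{tails}).

\emph{Step 4: The remaining values of $\nu$.} Here $j\geq0$, $v_0\leq2\rho$, and $\nu>(2j+1)be^{\eps/(2\sqrt{2m})}$. Thus $r=\nu-(2j+1)b$ satisfies
\begin{equation}
\label{offset}
(2j+1)\eps f/2\leq r\leq2\rho .
\end{equation}
Let $x_l=2la+h_l$ for $l\geq0$, and put
$$
\pi_0(s)=\Phi(sx_{j+1}-\nu)-\Phi(sx_j-\nu).
$$
We claim that eventually $\pi(S)\geq\pi_0(S)$ on $\Omega$. If $U>(2j+1)a$, then $j(U)=j$ and $v(U)\leq3\rho<\lambda$, and the claim is the first inequality of Proposition~\ref{periodic}. If $U\leq(2j+1)a$, then $v(U)\geq2a-\rho$, and (\ref{crude}) gives $\pi(S)\geq1-\alpha+c$. On the other hand, $\pi_0(S)\to1-\alpha$ uniformly on $\Omega$, because
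$$
x_j-\nu=\lambda-b+o(1),\qquad x_{j+1}-\nu=\lambda+b+o(1),\qquad x_{j+1}|S-1|\leq CfL^5 .
$$
This proves the claim. Since $x_{j+1}\leq C\lambda L^4$, (\ref{taylor}) and (\ref{tails}) now give
$$
p(\nu)\geq E\pi_0(S)-\Pr(\Omega^c)\geq\pi_0(1)-Cf^2L^8-\Pr(\Omega^c)=\pi_0(1)-o(f),
$$
uniformly in the values of $\nu$ under consideration.

If $j<J$, then $x_j=\lambda+2jb$ and $x_{j+1}=x_j+2b$. So $\pi_0(1)=G(b,\lambda-r)\geq1-\alpha+cr$ by (\ref{slope}).

If $j\geq J$, then $x_{j+1}=x_j+2a$ and $\pi_0(1)=G(a,h_J-v_0)$. From $v_0=r+(2j+1)\Delta$ we get $0\leq h_J-v_0\leq\lambda-r$. So $\pi_0(1)\geq G(b,\lambda-r)-\Delta\geq1-\alpha+cr-\Delta$. In this case $r\geq\eps fL^2$ by (\ref{offset}), while $\Delta=O(fL)$.

In both cases (\ref{offset}) yields $p(\nu)\geq1-\alpha+cf-o(f)$. So the interval is eventually valid, and $\Gamma(A_m(\lambda))\geq L-\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{few}]
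(a) Let $a=be^{-x/\sqrt{2m}}$, so that $\Gamma(a)=x$. By Proposition~\ref{limits}(a), the limiting infimal coverage for hard-thresholding exceeds $1-\alpha$ if $x<\gamma(f_0)$ and is below $1-\alpha$ if $x>\gamma(f_0)$. In the second case, Proposition~\ref{upper}(d) shows that eventually no feasible thresholding estimator has a valid interval of half-length $a$. This gives the first two limits. The third follows in the same way from the limit for $\psi_{AS}$.

(b) Argue likewise with $a=d\lambda$, using Proposition~\ref{limits}(b) and $b/\lambda\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{boundary}]
(a) If the claim fails, there is a sequence with $m\lambda^2\to\infty$ and $A_m(\lambda)\geq A_\infty(\lambda)$. We may assume that $\lambda$ and $f$ converge in $[0,\infty]$, and that $m$ is constant or tends to infinity. If $\lim\lambda>0$, Theorem~\ref{many} or Theorem~\ref{few} gives a contradiction. So let $\lambda\to0$. Then $m\to\infty$ and $b\to z_2$.

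Use periodic hard-thresholding with $a=b-1/m$ and $h_j=\lambda$ for all $j\geq0$. For $1/2\leq s\leq2$ and $0\leq h\leq\lambda$, (\ref{dG}) gives
$$
G(as,hs)-G(as,\lambda s)\geq c(\lambda^2-h^2)\geq c\lambda(\lambda-h).
$$
For other values of $s$ the difference is non-negative. By Proposition~\ref{periodic}, (\ref{soft}), (\ref{student}), and Lemma~\ref{spread}(a),
$$
p(\nu)\geq E\,G(aS,\lambda S)+c\lambda\,E\big[\min(v(U),\lambda)\,\ind(|N|\leq1)\big]\geq1-\alpha-\frac Cm+\frac{c\lambda}{\sqrt m}.
$$
As $\lambda\sqrt m\to\infty$, the interval is eventually valid. So $A_m(\lambda)<b$, a contradiction.

(b) Let $t_*=T_m^{-1}(1-\alpha/2)$. Proposition~\ref{upper}(c) gives $A_m(\lambda)\geq t_*$. For the converse, fix $\eps>0$ and use periodic hard-thresholding with
$$
a=t_*+\eps/m,\qquad J=\lceil m^{1/4}\rceil,\qquad h_j=\lambda\big(1+\min(j,J)/J\big).
$$
Let $j=j(\nu/s)$ and $v=v(\nu/s)$. By Proposition~\ref{periodic} and (\ref{dG}), we always have
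$$
\pi(s)\geq G(as,0)-\lambda^2s^2\,\ind(v\leq2\lambda).
$$
If $j<J$ and $1/2\leq s\leq2$, then eventually even $\pi(s)\geq G(as,0)$. This is clear for $v\geq h_j$. For $v<h_j$ we have $h_{j+1}=h_j+\lambda/J$, so the first inequality of Proposition~\ref{periodic} gives
$$
\pi(s)\geq G\big(as,(h_j-v)s\big)+c\lambda/J\geq G(as,0)-4\lambda^2+c\lambda/J,
$$
and $\lambda J\to0$. Next, $j\geq J$ and $s\geq1/2$ together imply $\nu\geq Ja$. Using Lemma~\ref{spread}(b) for such $\nu$, we obtain for all $\nu$
$$
p(\nu)\geq2T_m(a)-1-\lambda^2E\big[S^2\,\ind(S\notin[1/2,2])\big]-C\lambda^3\big(1+\sqrt m/J\big).
$$
The last two terms are $o(1/m)$, whereas $2T_m(a)-1\geq1-\alpha+c\eps/m$. Hence $A_m(\lambda)=t_*+o(1/m)$.

Finally, $G(b,\lambda)=2\Phi(b)-1-b\phi(b)\lambda^2+O(\lambda^4)$ gives $b=z_2+z_2\lambda^2/2+o(\lambda^2)$. The stated limit now follows from (\ref{student}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ranking}]
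The inequality $A_\infty(\lambda)<a_S$ is part of Theorem~\ref{finite}. Along subsequences on which $f$ stays away from zero, the other claims follow from Theorem~\ref{few} and Proposition~\ref{limits}. So let $f\to0$. By Theorem~\ref{many} it suffices to prove the three expansions. The last one holds because (\ref{soft}), (\ref{dG}), and (\ref{student}) give $a_S-b=O(1/m)$.

Let $\psi$ be $\psi_H$ or $\psi_{AS}$, with $g$, $\beta$, $w$, and $Y$ as introduced around (\ref{miss}). Fix $\eps>0$ and let $a=be^{-x/\sqrt{2m}}$ with $x=\beta L\pm\eps$.

\emph{Step 1: Linearization.} Since $\lambda\to\infty$, we have $m^{-1/2}=o(f)$. Hence $E|\log S|=o(f)$, and $\lambda^2\geq\log m$ gives $\Phi(-\lambda)\leq m^{-1/2}=o(f)$. It follows that $b=\lambda+z_1+o(f)$. On $\Omega$ we eventually have $aS\geq b-CfL\geq\lambda$, so that $T_m(-a)=E\Phi(-aS)=o(f)$. By (\ref{miss}) and (\ref{scale}), $1-p(0)=o(f)$ and, uniformly in $\nu>0$,
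$$
1-p(\nu)=E\big[H(Y)\,\ind(Y>0)\big]+o(f),\qquad H(r)=\Phi\Big(\lambda-a-g\big(ae^{r/\sqrt{2m}}-a\big)\Big).
$$
The function $H$ is non-increasing on $[0,\infty)$. Put $\bar f=\phi(z_1)b/\sqrt{2m}$, which is of exact order $f$. Taylor expansion gives
\begin{equation}
\label{linear}
H(r)=\alpha+\bar f\,(x-\beta r)+o(f)\qquad\text{uniformly in }0\leq r\leq4L,
\end{equation}
since the second-order terms are $O(fL^2/\sqrt m+f^2L^2)$.

\emph{Step 2: $x=\beta L+\eps$.} Choose $w=L+\eps/2$. By (\ref{tails}), $0<Y\leq4L$ with probability $1-o(f)$. Also $N$ is uniformly integrable and $EN\to0$. So (\ref{linear}) gives
$$
1-p(\nu)=\alpha+\bar f\,(x-\beta w)+o(f).
$$
As $x-\beta w\geq\eps/2$, the interval is eventually not valid.

\emph{Step 3: $x=\beta L-\eps$.} Put $w_0=L-\eps/2$. For $w\leq w_0$,
$$
1-p(\nu)\leq H(0)\Pr(N<w_0)+o(f)\leq\alpha-\alpha\Pr(N\geq w_0)+O(fL),
$$
which is eventually below $\alpha$ by (\ref{tails}). For $w>w_0$, the monotonicity of $H$, (\ref{tails}), and (\ref{linear}) give
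$$
1-p(\nu)\leq EH\big((w_0-N)_+\big)+o(f)=\alpha+\bar f\,(x-\beta w_0)+o(f),
$$
and $x-\beta w_0\leq-\eps/2$. So the interval is eventually valid. Since $\eps$ was arbitrary, Steps 2 and 3 prove the expansions of $\Gamma(a_H)$ and $\Gamma(a_{AS})$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Armstrong et~al.(2025)]{armklisun25}
Armstrong, T.~B., Kline, P., Sun, L. (2025). Adapting to misspecification. arXiv:2305.14265.

\bibitem[Farchione and Kabaila(2010)]{farkab10}
Farchione, D., Kabaila, P. (2010). Variable-width confidence intervals in Gaussian regression and penalized maximum likelihood estimators. arXiv:1008.4203.

\bibitem[Lin et~al.(2026)]{linbicdin26}
Lin, Z., Bickel, P.~J., Ding, P. (2026). Introducing the b-value: combining unbiased and biased estimators from a sensitivity analysis perspective. arXiv:2602.16310.

\bibitem[P\"otscher(2009)]{poe09}
P\"otscher, B.~M. (2009). Confidence sets based on sparse estimators are necessarily large. \emph{Sankhy\=a A} 71:1--18.

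\bibitem[P\"otscher and Schneider(2010)]{poesch10}
P\"otscher, B.~M., Schneider, U. (2010). Confidence sets based on penalized maximum likelihood estimators in Gaussian regression. \emph{Electronic Journal of Statistics} 4:334--360.

\bibitem[P\"otscher and Schneider(2011)]{poesch11}
P\"otscher, B.~M., Schneider, U. (2011). Distributional results for thresholding estimators in high-dimensional Gaussian regression models. \emph{Electronic Journal of Statistics} 5:1876--1934.

\bibitem[Schneider(2016)]{sch16}
Schneider, U. (2016). Confidence sets based on thresholding estimators in high-dimensional Gaussian regression models. \emph{Econometric Reviews} 35:1412--1455. arXiv:1308.3201.

\bibitem[Tibshirani(1996)]{tib96}
Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. \emph{Journal of the Royal Statistical Society B} 58:267--288.

\bibitem[Zeytinoglu and Mintz(1984)]{zeymin84}
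Zeytinoglu, M., Mintz, M. (1984). Optimal fixed size confidence procedures for a restricted parameter space. \emph{Annals of Statistics} 12:945--957.

\bibitem[Zou(2006)]{zou06}
Zou, H. (2006). The adaptive lasso and its oracle properties. \emph{Journal of the American Statistical Association} 101:1418--1429.

\end{thebibliography}

\end{document}
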